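# Polynomial-Time Reinforcement Learning for Log-Linear Policies with Compatible Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural policy gradient with log-linear policies is usually analyzed under two assumptions. The first is compatibility: the advantage function of each such policy is linear in the policy's own features. The second is that the data cover the feature space. Existing methods that explore without the second assumption need realizability conditions beyond the first. In this paper, we show that compatibility alone suffices in discounted Markov Decision Processes (MDPs) with any positive amount of entropy or KL regularization. Our algorithm finds a near-optimal policy in polynomial time and tolerates inverse-polynomial approximation error. Its number of episodes is independent of the number of states and polylogarithmic in the number of actions. Without regularization, the guarantee holds under exact compatibility whenever optimal actions are unique. The proof rests on a rigidity theorem: exact compatibility forces the rewards whose regularized optimal policies are log-linear to form a linear space.

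## 1 Introduction

A log-linear policy chooses action $a$ at state $x$ with probability proportional to $\exp(\phi(x,a)^\top w)$. The natural policy gradient (NPG) method (Kakade, 2001) improves it by fitting its advantage function with a linear critic in the same features $\phi$ and adding the critic's parameter to $w$. The representation assumption suited to this method is *compatibility* (Sutton et al., 1999): the critic can represent the advantage of each log-linear policy. It concerns only the $d$-parameter family of policies that the method can execute.

Guarantees for NPG also assume coverage, in the form of a relative condition number, a concentrability coefficient, or feature excitation. Coverage presupposes that exploration has been solved. The standard way to explore is to add a bonus to the reward, but compatibility makes no reference to the value of a bonus. Provable methods therefore assume that bonuses have linear values, that all policies do, or that the features are Bellman complete. This leaves the following question.

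*Can a near-optimal policy be learned efficiently from online episodes if only the log-linear policies are assumed to have linear advantages?*

**Contributions.** We answer this question affirmatively for every positive regularization weight, and for the unregularized problem when optimal actions are unique (Theorem 3.1). To our knowledge, no polynomial sample bound was known in either case, even for computationally inefficient algorithms. Our algorithm runs in polynomial time and needs no simulator or optimization oracle.

The main ingredient is a structural result (Theorem 2.1). Every log-linear policy is the regularized optimum for some reward, and these rewards generally form a curved manifold. We prove that compatibility makes this manifold flat. Consequently, the KL divergence of any log-linear policy from the reference policy, used as a reward, has a linear advantage under every log-linear policy. We build a bounded exploration bonus from these divergences.

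We do not resolve the unregularized case with tied optimal actions, where the structural result can fail.

**Related works.** NPG with log-linear policies is analyzed under coverage assumptions by Agarwal et al. (2021), Alfano and Rebeschini (2022) and Yuan et al. (2023), and with entropy regularization by Cayci et al. (2024). In the average-reward setting, Abbasi-Yadkori et al. (2019) and Wei et al. (2021) assume feature excitation, and the latter ask how to weaken it. Agarwal et al. (2020) and Zanette et al. (2021) remove coverage but require the critic to fit values that include elliptical bonuses. Lin et al. (2026) study optimistic log-linear actors in linear MDPs.

When *all* policies have linear action values in a finite-horizon MDP, Weisz et al. (2023) give a sample-efficient algorithm and Mhammedi (2025) an oracle-efficient one. Ke et al. (2026) obtain polynomial time for deterministic dynamics. Under linear Bellman completeness (Zanette et al., 2020), polynomial time is achieved by Golowich and Moitra (2024) for few actions and by Fan (2026) for arbitrary finite action sets. Compatibility implies neither assumption. Foster et al. (2025) need only the optimal regularized action values to be linear, but use resets to visited states.

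Karimi and Tan (2025) ask whether efficient learning is possible when only a restricted policy class has linear values. They prove computational hardness for softmax policies whose features differ from the critic's. We give a positive answer when actor and critic share one stationary parameterization.

**Paper organization.** Section 2 gives the setting and the structural results, and Section 3 states the main guarantee. Section 4 describes the algorithm and the ideas behind it. Section 5 sketches the analysis, and Section 6 discusses limitations. Complete proofs are in the appendix.

## 2 Setup and Preliminaries

### 2.1 Online Reinforcement Learning with Compatible Critics

We consider an MDP with a finite but arbitrarily large state space $\mathcal X$, a set $\mathcal A$ of $A$ actions, transition kernel $P$, initial distribution $\rho$ and discount factor $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have mean $r(x,a)$. Let $H=1/(1-\gamma)$. The learner knows neither $P$ nor $r$. Each episode starts from $\rho$ and lasts until the learner stops it.

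The learner knows a reference policy $\pi_0$ with $\pi_0(a\mid x)\ge e^{-L}$ for some $L\ge1$. For the uniform policy, which gives entropy regularization, we can take $L=\max(1,\log A)$. For a stationary policy $\pi$, let
$$k_\pi(x)=\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x)\big)\in[0,L].$$

We identify functions of the state with functions on $\mathcal X\times\mathcal A$ that ignore the action. We write $f(x,\pi)=\sum_a\pi(a\mid x)f(x,a)$, $(Pv)(x,a)=\mathbb E[v(x')\mid x,a]$ and $P^\pi f=P[f(\cdot,\pi)]$. For any reward function $g$, define
$$Q^\pi[g]=(I-\gamma P^\pi)^{-1}g,\qquad V^\pi[g]=Q^\pi[g](\cdot,\pi),\qquad J^\pi[g]=\mathbb E_{x\sim\rho}V^\pi[g](x).$$
Given a weight $\tau\in[0,1]$, the goal is to maximize $J_\tau(\pi)=J^\pi[r-\tau k_\pi]$.

**Log-linear policies.** The learner knows features $\phi(x,a)\in\mathbb R^d$ with $\|\phi(x,a)\|_2\le1$. For $q:\mathcal X\times\mathcal A\to\mathbb R$, define
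$$\Phi(q)(x)=\log\sum_a\pi_0(a\mid x)e^{q(x,a)},\qquad \pi_q(a\mid x)=\pi_0(a\mid x)\,e^{q(x,a)-\Phi(q)(x)}.$$
The log-linear policies are $\pi_w:=\pi_{\phi^\top w}$ for $w\in\mathbb R^d$, and we abbreviate $k_w=k_{\pi_w}$. Equivalently, they are the policies $\pi_q$ with $q$ in the linear space
$$\mathcal L=\{(x,a)\mapsto\phi(x,a)^\top\theta+f(x)\ :\ \theta\in\mathbb R^d,\ f:\mathcal X\to\mathbb R\}.$$
Throughout, $\operatorname{dist}$ denotes distance in the supremum norm.

**Assumption 2.1 (Compatibility).** For every $w\in\mathbb R^d$, we have $\operatorname{dist}\big(Q^{\pi_w}[r-\tau k_w],\mathcal L\big)\le\zeta$.

Since $f$ is arbitrary, only differences between actions must be linear. Tabular and linear MDPs satisfy the assumption with $\zeta=0$ for every $\tau$, so it includes hard exploration problems.

**Assumption 2.2 (Non-degeneracy).** One of the following holds:

- $\tau>0$; or
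- $\tau=\zeta=0$, and at every state all maximizers of the optimal action-value function $Q^\star$ have the same feature vector.

**Example 2.1.** Take four actions, uniform $\pi_0$, $d=2$ and $r=\phi^\top(1,1)$. All features at the initial state are zero. Two of its actions lead uniformly to $\{y_1,y_2\}$, and the other two lead uniformly to $\{y_3,y_4\}$. At these states, $2\phi$ takes the values
$$y_1:(0,0,e_1,e_1),\qquad y_2:(0,0,e_2,e_2),\qquad y_3:(0,e_1,e_2,e_1+e_2),\qquad y_4:(0,0,0,0).$$
The process then enters an absorbing state with zero features.

At $y_3$, a log-linear policy makes its choices at $y_1$ and $y_2$ independently, so rewards and divergences add. All initial actions therefore have the same value, and Assumption 2.1 holds with $\zeta=0$. However, the policy that plays best at $y_3$ and worst elsewhere has a non-linear advantage. So does the elliptical bonus $\max_a\|\phi(x,a)\|_2$.

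**Additional notation.** Let $\operatorname{osc}_x(f)=\max_af(x,a)-\min_af(x,a)$, and define the seminorm $[\theta]=\max_x\operatorname{osc}_x(\phi^\top\theta)$. We assume a known $B\ge1$ such that every $\theta$ has a representative $\theta'$ with $[\theta-\theta']=0$ and $\|\theta'\|_2\le B[\theta]$. Such a $B$ always exists, and it enters the sample complexity only logarithmically.

Let $d^\pi$ be the normalized discounted state occupancy of $\pi$. It is sampled by running $\pi$ for a *geometric time*, which equals $j\ge0$ with probability $(1-\gamma)\gamma^j$. We write $\|u\|_U=(u^\top Uu)^{1/2}$.

### 2.2 Implicit Rewards and Rigidity

Define the *implicit reward* of $q$, and the set of implicit rewards of log-linear policies, by
$$R(q)=q-\gamma P\Phi(q),\qquad \mathcal R=R(\mathcal L).$$
The identity $q=R(q)+\gamma P\Phi(q)$ is the soft Bellman equation. Thus $\pi_q$ is optimal for the reward $R(q)$ at regularization weight one. This change of variables is standard in inverse reinforcement learning (Garg et al., 2021).

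Let $\omega=2\zeta/\tau$ if $\tau>0$, and $\omega=0$ otherwise.

**Theorem 2.1 (Rigidity).** Suppose that Assumptions 2.1 and 2.2 hold.

1. If $\zeta=0$, then $\mathcal R$ is a linear subspace containing $r$.
2. For all $W\ge1$ and all $w,\xi\in\mathbb R^d$ of norm at most $W$,
$$\operatorname{dist}\big(Q^{\pi_w}[k_\xi],\mathcal L\big)\le115\,H^3W^2\omega^{1/4}.$$

The second part supplies auxiliary rewards that the critic can fit. The next lemma shows that they are bounded and detect states whose features vary strongly along $\xi$.

**Lemma 2.2.** For all $\xi$ and $x$,
$$\tfrac12\,\mathbb I\{\operatorname{osc}_x(\phi^\top\xi)\ge6L\}\ \le\ k_\xi(x)+k_{-\xi}(x)\ \le\ \min\{\operatorname{osc}_x(\phi^\top\xi),\,2L\}.$$

## 3 Main Result: Guarantee of Explore-NPG

**Theorem 3.1.** Let $\varepsilon,\delta\in(0,1)$. Suppose that Assumptions 2.1 and 2.2 hold with $\zeta\le\zeta_0$, where $\zeta_0=\tau/\mathrm{poly}(d,H,L,B,1/\varepsilon)$ is specified in Appendix A. Then, with probability at least $1-\delta$, Explore-NPG (Algorithm 1) returns a log-linear policy $\hat\pi$ such that
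$$\max_\pi J_\tau(\pi)-J_\tau(\hat\pi)\le\varepsilon .$$
It uses $\widetilde O(d^{12}H^{16}L^{13}/\varepsilon^6)$ episodes, each of expected length $O(H)$. Here $\widetilde O$ hides factors polylogarithmic in $d,H,L,B,1/\varepsilon$ and $1/\delta$. The expected running time is the number of episodes times $\mathrm{poly}(d,A,H)$.

Running time counts real arithmetic operations, including square roots, exponentials and logarithms. The algorithm evaluates $\phi$ and $\pi_0$ only at visited states.

**Dependence on the regularization.** The episode bound does not depend on $\tau$. Moreover, exact compatibility at one weight $\tau>0$ gives $Q^{\pi_w}[k_w]\in\mathcal L$ by Theorem 2.1, and hence exact compatibility at every weight. The analysis of the algorithm uses only compatibility and the second conclusion of Theorem 2.1. In this case, running it with weight zero therefore optimizes the unregularized return as well, even if optimal actions are tied.

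**A local assumption suffices.** The map $w\mapsto Q^{\pi_w}[r-\tau k_w]$ is real analytic. Exact compatibility on any set of parameters of positive Lebesgue measure therefore implies it for all $w$.

## 4 Algorithm, Intuition, and Challenges

### 4.1 High-Level Description

The algorithm alternates between running NPG with a bonus and adding an exploratory policy to a list $\Psi$. This outer loop, and the division into known and unknown states in its analysis, follow Agarwal et al. (2020). As in Mhammedi (2025), the design matrix is built from *mean* feature vectors under actions that are greedy for the positive and negative whitened coordinate directions. Specifically, with ties broken by the smallest index, let
$$a^{\pm}(x;\xi)=\arg\max_a\ \pm\phi(x,a)^\top\xi,\qquad \psi(x;\xi)=\phi(x,a^+(x;\xi))-\phi(x,a^-(x;\xi)).$$
Then $\psi(x;\xi)^\top\xi=\operatorname{osc}_x(\phi^\top\xi)$.

Given a bonus $b$, let $g_\pi=r+b-\tau k_\pi$. A *rollout of $\pi$ from $(x,a)$* plays $a$ at time zero and follows $\pi$ until a geometric time $j$. It outputs $H\,(r_j+b(x_j)-\tau k_\pi(x_j))$, whose mean is $Q^\pi[g_\pi](x,a)$.

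**Algorithm 1 (Explore-NPG).** Set the parameters as in Appendix A, and start with an empty list $\Psi$. Repeat the following round.

1. Set $U=\lambda I+\sum_{(\pi',\xi,u)\in\Psi}uu^\top$. Compute $F$ with $FF^\top=U^{-1}$, and set $\xi_i=\kappa Fe_i$ for $i\le d$.
2. Define $b=4HL\sum_{i=1}^d(k_{\xi_i}+k_{-\xi_i})$.
3. Set $w_1=0$. For $t=1,\dots,T$, compute $\hat\theta_t=\texttt{FitCritic}(\pi_{w_t})$ and $w_{t+1}=w_t+\eta(\hat\theta_t-\tau w_t)$.
4. For each $t\le T$, average $n$ rollouts of $\pi_{w_t}$ from $x\sim\rho$ and $a\sim\pi_{w_t}(\cdot\mid x)$. Let $\hat\pi$ be the policy with the largest average.
5. Draw $n$ states from $d^{\hat\pi}$. For each $i\le d$, let $u_i$ be the average of $\psi(x;\xi_i)$ over these states.
6. If $\|u_i\|_{U^{-1}}\le1$ for all $i$, return $\hat\pi$. Otherwise, append $(\hat\pi,\xi_i,u_i)$ to $\Psi$ for one violating index $i$.

**Algorithm 2 ($\texttt{FitCritic}(\pi)$).**

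1. For each $(\pi',\xi,u)\in\Psi$, run $n$ fresh episodes. In each, draw $x\sim d^{\pi'}$ and a uniform sign $s$, and obtain a rollout $Y$ of $\pi$ from $(x,a^s(x;\xi))$. Let $y$ be the average of $2sY$.
2. Return $U^{-1}\sum uy$, where the sum is over the entries of $\Psi$.

### 4.2 Challenge: A Bonus that the Critic Can Fit

Example 2.1 shows that the critic may be unable to fit an elliptical bonus. Golowich and Moitra (2024) meet a similar obstacle under Bellman completeness and build bonuses from functions that their assumption makes realizable. Our assumption concerns a single reward, so we must first prove that suitable functions exist.

#### 4.2.1 First Key Idea: A Smooth Cone Is Flat

In continuous time, exact NPG moves the implicit reward along a straight line:
$$\tfrac{d}{dt}R(q_t)=r-\tau R(q_t).$$
This is a form of the known description of NPG as a Hessian gradient flow (Müller and Montúfar, 2024; Müller and Cayci, 2024). Compatibility says that the flow never leaves $\mathcal L$. For $\tau>0$, the manifold $\mathcal R$ is therefore invariant under dilations about $r/\tau$. A smooth manifold looks flat at small scales, and invariance under dilations carries this flatness to all scales.

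For $\tau=0$, the dilations become translations along $r$. Far in that direction the policy is nearly optimal. If optimal actions are unique, it is also nearly deterministic, so the curvature of $\Phi$ vanishes and the same conclusion follows.

#### 4.2.2 Second Key Idea: Divergences Saturate

A bonus proportional to the uncertainty can be very large at unexplored states. This inflates the critic's parameter and its estimation error, which then calls for a larger bonus. Clipping would stop the growth but destroy linearity. The divergence $k_\xi$ needs no clipping, since it never exceeds $L$ however large $\xi$ is.

## 5 Proof Sketch of the Main Theorem

Fix a round. Call a state $x$ *known* if $\operatorname{osc}_x(\phi^\top\xi_i)<6L$ for all $i$.

By Theorem 2.1, every iterate has a nearly linear advantage for the augmented reward. The critic estimates its parameter accurately in the norm $\|\cdot\|_U$, which gives accurate advantages at all known states (Lemma C.3).

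At known states, NPG therefore has small regret against the optimal policy. At other states, Lemma 2.2 makes the bonus exceed any possible loss. Together, these facts show that the augmented value of $\hat\pi$ is at least $\max_\pi J_\tau(\pi)-\varepsilon/2$ (Lemma D.1).

If the stopping test passes, the upper bound in Lemma 2.2 shows that $\hat\pi$ collects little bonus, so it is near-optimal. If the test fails, $\det U$ doubles, which can happen only $\widetilde O(d)$ times.

## 6 Conclusion, Limitations, and Future Work

We showed that compatibility suffices for polynomial-time exploration with log-linear policies, provided that the objective is regularized or optimal actions are unique.

The main remaining case is $\tau=0$ with ties, where Theorem 2.1 is false. To see this, set $r=0$ in Example 2.1 and send the last two initial actions to $y_4$ only. Compatibility holds trivially, yet $Q^{\pi_w}[k_\xi]\notin\mathcal L$ for $\xi\ne0$. We do not know whether efficient learning is always possible in this case. The results for all-policy realizability allow ties, so ours does not subsume them.

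We have not optimized the polynomial exponents. It would also be useful to replace the uniform error in Assumption 2.1 by an average error.

# Appendix

Appendix A lists the parameters, and Appendix B proves the structural results. Appendix C analyzes the design and the critic. Appendix D proves Theorem 3.1, and Appendix E states standard facts. Below, $\|\cdot\|$ without a subscript is the supremum norm.

## A Choice of Parameters for Explore-NPG

Set
$$G=9dH^2L^2,\qquad \kappa=\frac{\varepsilon}{32dH^2L},\qquad \alpha_0=\frac{\varepsilon\kappa}{500HLd^{3/2}G},\qquad \lambda=\frac{\alpha_0^2}{B^2},$$
$$T=\left\lceil\frac{1600H^2G^2L}{\varepsilon^2}\right\rceil,\qquad \eta=\frac{\sqrt{L/T}}{2G}.$$
Let $M$ be the smallest positive integer with $2^M>(1+4M/\lambda)^d$, so that $M=O(d\log(d/\lambda))$. Set
$$\alpha=\frac{\alpha_0}{\sqrt M},\qquad N=M(TM+d^2+1),\qquad n=\left\lceil\frac{2}{\alpha^2}\log\frac{2N}{\delta}\right\rceil,$$
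$$W_0=\sqrt{\frac{LTM}{\lambda}},\qquad \zeta_0=\frac\tau2\left(\frac{\alpha}{115H^2W_0^2}\right)^4 .$$
Since $0\le b\le8dHL^2$, all rollouts and all functions $Q^\pi[g_\pi]$ are bounded by $G$ in absolute value.

## B Proofs of the Structural Results

Let $D_q=I-\gamma P^{\pi_q}$, so that $Q^{\pi_q}[g]=D_q^{-1}g$. Define the remainder
$$E_q(v)=R(q+v)-R(q)-D_qv=-\gamma P\big[\Phi(q+v)-\Phi(q)-v(\cdot,\pi_q)\big].$$
We have $R(0)=0$. Lemma E.1 gives, for all functions $q,q',v$,
$$\|q-q'\|/H\le\|R(q)-R(q')\|\le2\|q-q'\|,\tag{1}$$
$$\|E_q(v)\|\le\|v\|^2/2,\tag{2}$$
$$R(q)-D_qq=\gamma Pk_{\pi_q}.\tag{3}$$
By (1), the set $\mathcal R$ is closed.

Let $S_t$ be the time-$t$ flow of the equation $\dot g=r-\tau g$. It is an affine map with linear part $e^{-\tau t}I$. The next two lemmas are under Assumptions 2.1 and 2.2.

**Lemma B.1 (Invariance).** For all $g$ and $t\ge0$,
$$\operatorname{dist}(S_tg,\mathcal R)\le e^{-\tau t}\operatorname{dist}(g,\mathcal R)+\omega,\qquad \operatorname{dist}(g,\mathcal R)\le e^{\tau t}\big(\operatorname{dist}(S_tg,\mathcal R)+\omega\big).$$

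**Proof.** Fix $q\in\mathcal L$. Write $k=k_{\pi_q}$ and $v_0=Q^{\pi_q}[r-\tau k]+\tau k-\tau q$. Using $D_qk=k-\gamma Pk$ and (3),
$$D_qv_0=r-\tau(\gamma Pk+D_qq)=r-\tau R(q).$$
Since $k,q\in\mathcal L$, Assumption 2.1 gives $v\in\mathcal L$ with $\|v-v_0\|\le\zeta$. Hence
$$\|D_qv-(r-\tau R(q))\|\le2\zeta.\tag{4}$$

Now fix a sign $\varsigma\in\{-1,1\}$. Let $g_t$ solve $\dot g=\varsigma(r-\tau g)$, and put $f(t)=\operatorname{dist}(g_t,\mathcal R)$. At a given time $t$, choose $q\in\mathcal L$ with $\|g_t-R(q)\|=f(t)$, and take $v$ as in (4). By (2), as $s\downarrow0$,
$$g_{t+s}-R(q+\varsigma sv)=(1-\varsigma\tau s)\big(g_t-R(q)\big)+\varsigma s\big(r-\tau R(q)-D_qv\big)+o(s).$$
Since $q+\varsigma sv\in\mathcal L$, the continuous function $f$ has upper right derivative at most $-\varsigma\tau f(t)+2\zeta$. Grönwall's inequality gives the first claim with $\varsigma=1$ and initial point $g$. It gives the second with $\varsigma=-1$ and initial point $S_tg$. ∎

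**Lemma B.2 (Affine combinations).** Suppose that $4H^2\omega\le1$. Let $g_1,\dots,g_4\in\mathcal R$ have pairwise distances at most $C$, where $C\ge1$. If $\sum_ic_i=1$ and $\sum_i|c_i|\le3$, then $g=\sum_ic_ig_i$ satisfies
$$\operatorname{dist}(g,\mathcal R)\le28HC\sqrt\omega .$$

**Proof.** Fix $t\ge0$ and let $\sigma=e^{-\tau t}$. By Lemma B.1, there are $q_i\in\mathcal L$ with $\|R(q_i)-S_tg_i\|\le\omega$. By (1),
$$\|q_i-q_1\|\le\Delta:=H(\sigma C+2\omega).$$
Let $\bar q=\sum_ic_iq_i\in\mathcal L$, so that $\|\bar q-q_1\|\le3\Delta$. When we expand $R$ at $q_1$, the constant and linear terms cancel:
$$Z:=R(\bar q)-\sum_ic_iR(q_i)=E_{q_1}(\bar q-q_1)-\sum_ic_iE_{q_1}(q_i-q_1).$$
Since $S_t$ is affine, $\|S_tg-R(\bar q)\|\le3\omega+\|Z\|$. The second inequality of Lemma B.1 then yields
$$\operatorname{dist}(g,\mathcal R)\le(4\omega+\|Z\|)/\sigma.\tag{5}$$

*Case $\tau>0$.* By (2), $\|Z\|\le6\Delta^2$, and $\sigma$ can take any value in $(0,1]$. If $\omega=0$, the right side of (5) is at most $6H^2C^2\sigma$, and we let $\sigma\to0$. Otherwise, take $\sigma=\sqrt\omega/(HC)$. Then $2\omega\le\sigma C$, so $\Delta\le2\sqrt\omega$, and (5) gives the claim.

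*Case $\tau=0$.* Here $\omega=0$, $\sigma=1$, $\Delta=HC$ and $R(q_1)=g_1+tr$. We show that $Z\to0$ as $t\to\infty$. Let $V^\star=\max_aQ^\star(\cdot,a)$. Bellman's equation gives
$$R(tQ^\star)=tr+\gamma P\big[tV^\star-\Phi(tQ^\star)\big],$$
and the bracket lies in $[0,L]$. By (1), $\|q_1-tQ^\star\|\le H(\|g_1\|+L)$ for every $t$. Hence the probability that $\pi_{q_1}$ gives to suboptimal actions tends to zero at each of the finitely many states.

Let $v\in\mathcal L$ with $\|v\|\le3\Delta$. By Assumption 2.2, $v(x,\cdot)$ is constant on the optimal actions at $x$. Both $v(x,\pi_{q_1})$ and
$$\Phi(q_1+v)(x)-\Phi(q_1)(x)=\log\sum_a\pi_{q_1}(a\mid x)e^{v(x,a)}$$
tend to this constant, uniformly over such $v$. Thus $E_{q_1}(v)\to0$ uniformly, so $Z\to0$. By (5), $g\in\mathcal R$. ∎

**Proof of Theorem 2.1.** *Part 1.* Let $\zeta=0$ and $g,g'\in\mathcal R$. Since $0\in\mathcal R$, Lemma B.2 shows that $\mathcal R$ contains $g+g'-0$, $2\cdot0-g$ and $cg+(1-c)\cdot0$ for $c\in[0,1]$. Hence $\mathcal R$ is a linear subspace. By Lemma B.1, it contains $S_1(0)$, which is a positive multiple of $r$.

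*Part 2.* Let $q=\phi^\top w$, $q'=\phi^\top\xi$ and $h=\gamma Pk_\xi$. Then $\|q\|,\|q'\|\le W$. Also $\|h\|\le2W$, because $k_\xi=q'(\cdot,\pi_\xi)-\Phi(q')$. Since $Q^{\pi_w}[k_\xi]=k_\xi+D_q^{-1}h$ and $k_\xi\in\mathcal L$, it suffices to bound $\operatorname{dist}(D_q^{-1}h,\mathcal L)$.

If $4H^2\omega>1$, the trivial bound $2HW$ is enough. Otherwise, fix $s\in(0,1]$ and let
$$g=R(q)+R((1-s)q')-(1-s)R(q')-sR(0).$$
Lemma B.2 with $C=4W$ gives $q''\in\mathcal L$ with $\|g-R(q'')\|\le112HW\sqrt\omega$. By (3) and the definition of the remainder,
$$g=R(q)+sh+E_{q'}(-sq'),\qquad R(q+sD_q^{-1}h)=R(q)+sh+E_q(sD_q^{-1}h).$$
By (2), these two functions differ by at most $s^2W^2/2+2s^2H^2W^2\le3s^2H^2W^2$. Applying (1),
$$\|q+sD_q^{-1}h-q''\|\le112H^2W\sqrt\omega+3s^2H^3W^2.$$
Since $q''-q\in\mathcal L$, dividing by $s$ gives
$$\operatorname{dist}(D_q^{-1}h,\mathcal L)\le112H^2W\sqrt\omega/s+3sH^3W^2.$$
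Take $s=\omega^{1/4}$ if $\omega>0$, and let $s\to0$ otherwise. ∎

**Proof of Lemma 2.2.** Fix $x$. Let $q=\phi^\top\xi$ and $z=\Phi(q)(x)+\Phi(-q)(x)$. Jensen's inequality gives $z\ge0$. By Lemma E.1,
$$k_\xi(x)+k_{-\xi}(x)=q(x,\pi_\xi)-q(x,\pi_{-\xi})-z\le\operatorname{osc}_x(q).$$
Each divergence is also at most $L$, which proves the upper bound.

Now suppose that $\operatorname{osc}_x(q)\ge6L$. Keeping only the largest term in each of the two sums gives $z\ge\operatorname{osc}_x(q)-2L\ge4$. Therefore
$$\sum_a\min\{\pi_\xi(a\mid x),\pi_{-\xi}(a\mid x)\}\le\sum_a\sqrt{\pi_\xi(a\mid x)\pi_{-\xi}(a\mid x)}=e^{-z/2}\le e^{-2}.$$
Let $t_\pm$ be the total variation distance between $\pi_{\pm\xi}(\cdot\mid x)$ and $\pi_0(\cdot\mid x)$. The triangle inequality gives $t_++t_-\ge1-e^{-2}$. By Pinsker's inequality,
$$k_\xi(x)+k_{-\xi}(x)\ge2t_+^2+2t_-^2\ge(1-e^{-2})^2>\tfrac12.\qquad∎$$

## C Guarantees of the Design and of FitCritic

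**Lemma C.1.** Algorithm 1 always keeps $|\Psi|<M$, and so stops within $M$ rounds. All vectors $w_t$ and $\xi_i$ have Euclidean norm at most $W_0$.

**Proof.** Appending $u$ multiplies $\det U$ by $1+\|u\|_{U^{-1}}^2>2$. Since $\|u\|_2\le2$, a list of length $M$ would give $2^M<\det U/\lambda^d\le(1+4M/\lambda)^d$. This contradicts the choice of $M$.

Next, $\|\xi_i\|_2\le\kappa/\sqrt\lambda\le W_0$. Each average $y$ in Algorithm 2 satisfies $|y|\le2G$, so Lemma E.2 gives $\|\hat\theta_t\|_2\le\|\hat\theta_t\|_U/\sqrt\lambda\le2G\sqrt{M/\lambda}$. Since $\eta\tau\le1$, we get $\|w_t\|_2\le2\eta TG\sqrt{M/\lambda}=W_0$. ∎

**Lemma C.2.** With probability at least $1-\delta$, the following hold in every round.

1. Each average $y$ in Algorithm 2 is within $2G\alpha$ of its conditional mean.
2. Each average in Step 4 is within $G\alpha$ of its conditional mean.
3. The average of $b$ over the states of Step 5 is within $G\alpha/H$ of $\mathbb E_{d^{\hat\pi}}b$.
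4. For all $i\le d$ and all $\theta$, we have $\big|(u_i-\mathbb E_{d^{\hat\pi}}\psi(x;\xi_i))^\top\theta\big|\le d\alpha[\theta]$.

**Proof.** Apply Lemma E.3 to the quotient of $\mathbb R^d$ by the kernel of $[\cdot]$. This gives at most $d$ fixed vectors $\theta^l$ with $[\theta^l]=1$. Every $\theta$ equals $\sum_lc_l\theta^l$ plus a kernel element, with $|c_l|\le[\theta]$. Kernel elements are orthogonal to every $\psi(x;\xi)$. So item 4 holds once the average of each $\psi(x;\xi_i)^\top\theta^l\in[-1,1]$ is within $\alpha$ of its mean.

By Lemma C.1, this leaves at most $N$ scalar averages in total. Conditionally on the history before its batch, each is an average of $n$ independent, identically distributed variables. They are bounded in absolute value by $c=2G$, $G$, $G/H$ or $1$, respectively. By Hoeffding's inequality, a deviation above $c\alpha$ has probability at most $2e^{-n\alpha^2/2}\le\delta/N$. A union bound completes the proof. ∎

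From now on, we assume the hypotheses of Theorem 3.1 and work on the event of Lemma C.2. Within a round, write $\pi_t=\pi_{w_t}$, $q_t=\phi^\top w_t$, $Q_t=Q^{\pi_t}[g_{\pi_t}]$ and $V_t=Q_t(\cdot,\pi_t)$. Known states are as defined in Section 5.

**Lemma C.3.** For every $t\le T$ and every known state $x$, we have $\operatorname{osc}_x(Q_t-\phi^\top\hat\theta_t)\le\varepsilon/(8H)$.

**Proof.** The bonus is $4HL$ times a sum of $2d$ divergences. By Assumption 2.1, Theorem 2.1, Lemma C.1 and $\zeta\le\zeta_0$,
$$\operatorname{dist}(Q_t,\mathcal L)\le\zeta+8dHL\cdot115H^3W_0^2\omega^{1/4}\le\alpha+8dH^2L\alpha\le G\alpha .$$
Hence there is a vector $\theta$ with $\operatorname{osc}_x(Q_t-\phi^\top\theta)\le2G\alpha$ at every state. It satisfies $[\theta]\le3G$, so we may take $\|\theta\|_2\le3BG$.

Fix an entry $(\pi',\xi,u)$ of $\Psi$. Its average $y$ has conditional mean
$$\mathbb E_{x\sim d^{\pi'}}\big[Q_t(x,a^+(x;\xi))-Q_t(x,a^-(x;\xi))\big],$$
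which is within $2G\alpha$ of $\mathbb E_{d^{\pi'}}\psi(x;\xi)^\top\theta$. Items 1 and 4 of Lemma C.2 give
$$|y-u^\top\theta|\le2G\alpha+2G\alpha+3dG\alpha\le7dG\alpha.$$
Since $U(\hat\theta_t-\theta)=\sum u\,(y-u^\top\theta)-\lambda\theta$, Lemma E.2 yields
$$\|\hat\theta_t-\theta\|_U\le7dG\alpha\sqrt M+3BG\sqrt\lambda\le10dG\alpha_0.$$

Let $x$ be known, and let $z=\phi(x,a)-\phi(x,a')$ for two actions $a,a'$. Then $\kappa^2\|z\|_{U^{-1}}^2=\sum_i(z^\top\xi_i)^2\le36dL^2$. By Cauchy–Schwarz,
$$\operatorname{osc}_x(Q_t-\phi^\top\hat\theta_t)\le2G\alpha+\frac{60Ld^{3/2}G\alpha_0}{\kappa}\le\frac{62\,\varepsilon}{500H}\le\frac{\varepsilon}{8H}.\qquad∎$$

## D Analysis: Proof of Theorem 3.1

Let $\pi^\star$ be a stationary maximizer of $J_\tau$, and let $V_\star=V^{\pi^\star}[r-\tau k_{\pi^\star}]\le H$.

**Lemma D.1 (Optimism).** In every round, $J^{\hat\pi}[g_{\hat\pi}]\ge J_\tau(\pi^\star)-\varepsilon/2$.

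**Proof.** Let $\Gamma=V_\star-\frac1T\sum_tV_t$. We first show that $\Gamma\le\varepsilon/4$ everywhere.

*Unknown states.* If $x$ is not known, Lemma 2.2 gives $b(x)\ge2HL$. Since $r,b\ge0$ and $\tau k_{\pi_t}\le L$, we have $V_t(x)\ge b(x)-HL\ge H$. Thus $\Gamma(x)\le0$.

*Known states.* Fix a known state $x$. Let $x'$ be its random successor under $\pi^\star$, and write $\langle\pi^\star-\pi_t,f\rangle=f(x,\pi^\star)-f(x,\pi_t)$. The Bellman equations give
$$(V_\star-V_t)(x)=\gamma\,\mathbb E(V_\star-V_t)(x')+\langle\pi^\star-\pi_t,Q_t\rangle-b(x)+\tau\big(k_{\pi_t}(x)-k_{\pi^\star}(x)\big).$$
By Lemma E.1(i), $k_{\pi_t}(x)-k_{\pi^\star}(x)\le-\langle\pi^\star-\pi_t,q_t\rangle$. Let $f_t=\phi^\top\hat\theta_t-\tau q_t$. Using $b\ge0$ and Lemma C.3,
$$(V_\star-V_t)(x)\le\gamma\,\mathbb E(V_\star-V_t)(x')+\langle\pi^\star-\pi_t,f_t\rangle+\frac{\varepsilon}{8H}.\tag{6}$$

We bound the middle term by the usual exponential-weights argument. Lemma C.3 gives $\operatorname{osc}_x(\phi^\top\hat\theta_t)\le3G$. Since $q_1=0$ and $\tau q_{t+1}=(1-\eta\tau)\tau q_t+\eta\tau\,\phi^\top\hat\theta_t$, induction gives $\operatorname{osc}_x(\tau q_t)\le3G$. Thus $\operatorname{osc}_x(f_t)\le6G$. As $q_{t+1}=q_t+\eta f_t$, both parts of Lemma E.1 yield
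$$\eta\sum_tf_t(x,\pi^\star)-L\le\Phi(q_{T+1})(x)\le\eta\sum_tf_t(x,\pi_t)+\tfrac92\eta^2G^2T .$$
Therefore
$$\frac1T\sum_t\langle\pi^\star-\pi_t,f_t\rangle\le\frac{L}{\eta T}+\frac92\eta G^2\le5G\sqrt{L/T}\le\frac{\varepsilon}{8H}.$$
Averaging (6) over $t$ gives $\Gamma(x)\le\gamma\max\Gamma+\varepsilon/(4H)$.

*Conclusion.* If $\max\Gamma>0$, the maximum is attained at a known state, and the last inequality gives $\max\Gamma\le\varepsilon/4$. Hence some iterate satisfies $J^{\pi_t}[g_{\pi_t}]\ge J_\tau(\pi^\star)-\varepsilon/4$. By item 2 of Lemma C.2, the selection in Step 4 loses at most $2G\alpha\le\varepsilon/4$. ∎

**Proof of Theorem 3.1.** By Lemma C.1, the algorithm stops. In its last round, the average of $\operatorname{osc}_x(\phi^\top\xi_i)$ over the states of Step 5 equals
$$u_i^\top\xi_i\le\kappa\|u_i\|_{U^{-1}}\le\kappa .$$
By Lemma 2.2, the average of $b$ over these states is at most $4dHL\kappa$. By item 3 of Lemma C.2,
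$$J^{\hat\pi}[b]=H\,\mathbb E_{d^{\hat\pi}}b\le4dH^2L\kappa+G\alpha\le\varepsilon/4 .$$
Combining this with Lemma D.1,
$$J_\tau(\hat\pi)=J^{\hat\pi}[g_{\hat\pi}]-J^{\hat\pi}[b]\ge J_\tau(\pi^\star)-\varepsilon .$$

Each round uses at most $(TM+1)n$ episodes, and there are at most $M$ rounds. The episode bound follows from
$$M=\widetilde O(d),\qquad T=O(d^2H^6L^5/\varepsilon^2),\qquad n=\widetilde O(d^8H^{10}L^8/\varepsilon^4).$$
An episode lasts at most two geometric times plus one step. Evaluating a policy or the bonus at a state takes $O(d^2A)$ operations, and the remaining work is linear algebra in dimension $d$. ∎

## E Helper Lemmas

**Lemma E.1.** For all functions $q,v$, policies $\pi$ and states $x$:

(i) $\Phi(q)(x)\ge q(x,\pi)-k_\pi(x)$, with equality for $\pi=\pi_q$.

(ii) $|\Phi(q+v)(x)-\Phi(q)(x)|\le\|v\|$, and
$$0\le\Phi(q+v)(x)-\Phi(q)(x)-v(x,\pi_q)\le\operatorname{osc}_x(v)^2/8 .$$

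**Proof.** The two sides of (i) differ by $\mathrm{KL}(\pi(\cdot\mid x)\,\|\,\pi_q(\cdot\mid x))$. For (ii), write $\Phi(q+v)(x)-\Phi(q)(x)=\log\mathbb E_{a\sim\pi_q}e^{v(x,a)}$, and apply Jensen's inequality and Hoeffding's lemma. ∎

**Lemma E.2.** If $U=\lambda I+\sum_ju_ju_j^\top$ with $\lambda>0$, then $\|\sum_jc_ju_j\|_{U^{-1}}\le\|c\|_2$ for every vector $c$.

**Proof.** For every $z$, Cauchy–Schwarz gives $\sum_jc_ju_j^\top z\le\|c\|_2\|z\|_U$. Maximize over $\|z\|_U\le1$. ∎

**Lemma E.3 (Auerbach's lemma).** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals also have norm one.
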